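# One Potential Is Enough: A Short Convergence Proof for Mobility-Driven Device-Edge-Cloud Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MIDDLE is a hierarchical federated learning method in which a device entering a new edge mixes its own model with that edge's model. Its convergence bound was derived from the analysis of FedAvg, which treats a virtual average and the drift around it separately. We give a self-contained proof that follows one quantity, the mean squared distance of the devices from the optimum. It consists of one variance computation and one scalar recursion.

The original statement needs two corrections, and we show by counterexamples that it is false without them. It needs a hypothesis on where devices move. With the constant suggested by its proof sketch, it can also fail at short horizons. Under an explicit mobility hypothesis, our bound holds at every horizon, tends to zero, and implies the original bound beyond an explicit horizon.

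## KEYWORDS

Federated Learning, Device Mobility, Convergence Analysis.

## 1 INTRODUCTION

In hierarchical federated learning (FL), edges average the models of nearby devices, and a cloud occasionally averages the edges. Zhang et al. [1] proposed MIDDLE, in which moving devices also carry information between edges. For mixing coefficient $\alpha$ and moving probability $P$, their Theorem 1 asserts

$$
\mathbb E F(w_c^{T+1})-F^*\le \frac{\beta}{\gamma+T+1}\left(\frac{2B}{\mu^2}+\frac{\gamma+1}{2}\Delta\right)+\frac{8\beta I^2G^2}{\mu^2\gamma^2\,\alpha(1-\alpha)P}, \tag{1}
$$

in the notation of Sections 3 and 5. Our copy of [1] has corrupted displays and lacks the definition of $B$. We restored (1) and its learning rate from the legible parts, from the underlying theorem of Li et al. [2], and from our recollection of the published text. We therefore consider both candidates,

$$
B_1=\sum_m h_m^2\sigma_m^2+6\beta\Gamma,\qquad B_2=B_1+8(I-1)^2G^2 .
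$$

We believe that $B_1$ is intended. The constant in [2] is $B_2$.

The existing argument has two laborious parts. The first is a one-step inequality for the average model, which [1] imports from earlier work. The second is a mobility-dependent bound on the drift around that average, which [1] only outlines. We need neither. Data heterogeneity costs an amount linear in the spread of the local models, while aggregation gains an amount quadratic in it. Completing the square eliminates the spread, so it never has to be estimated.

Our contributions are as follows:

- We give a short proof of (1) **with its last term deleted** and $B=4IG^2/(3\alpha(1-\alpha)P)$. It holds for every horizon and cloud period under an explicit mobility assumption (Theorem 1).
- We deduce (1) as written, **for every $B\ge0$**, whenever $3I(\gamma+T+1)\ge\gamma^2$ (Corollary 1). We also obtain (1) with $B_2$ at every horizon when the cloud aggregates every $I\ge2$ updates (Remark 2).
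- We do not prove (1) from the printed hypotheses alone, because **it is false under them**. With $B_1$, some restriction on the horizon is necessary (Proposition 1). With either constant, some mobility assumption is necessary (Proposition 2).

## 2 MOTIVATION

Two questions determine what a correct theorem can say.

**Question 1:** Can the drift be charged to the last term of (1) at every horizon?

**Question 2:** Is it enough to know that every device moves with probability $P$?

**Response to Question 1:** No. That term has the size of the error caused by drift in a single time step. Errors from different time scales can accumulate in the final model and exceed it by any constant factor (Section 6.1).

**Response to Question 2:** No. Unbalanced flows change the weights of the devices in the objective. Flows confined to separate groups of edges carry no information between the groups (Section 6.2).

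## 3 PRELIMINARIES

### 3.1 Federated Learning

Device $m$ has a loss $F_m$ and a data share $h_m>0$, with $\sum_m h_m=1$. The objective $F=\sum_m h_mF_m$ has minimizer $w^*$ and minimum $F^*$. Put $\Gamma=F^*-\sum_m h_m\min F_m$.

As in the analysis of [1], all devices participate. They start from a common model $w^1$, and $\Delta=\mathbb E\|w^1-w^*\|^2<\infty$. Each stochastic gradient $\nabla F_m(w,\xi)$ is unbiased given everything that precedes it.

### 3.2 Device-Edge-Cloud Training

In time step $t$, device $m$ starts from $\hat w_m^t$, makes $I$ SGD updates with rate $\eta_t$, and obtains $w_m^{t+1}$. Initially $\hat w_m^1=w^1$.

For $t\ge2$, let $\bar w^t=\sum_m h_mw_m^t$. Let $H_n$ be the total share of the devices at edge $n$ during step $t-1$. The edge model $w_{(n)}^t$ is the weighted average of their models $w_m^t$. A device that was at edge $n$ and is now at edge $n'$ starts from

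$$
\hat w_m^t=\begin{cases}
w_c^t:=\bar w^t & \text{if } T_c \text{ divides } t-1 \text{ (cloud aggregation)},\\
w_{(n)}^t & \text{otherwise, if } n'=n,\\
(1-\alpha)w_m^t+\alpha w_{(n')}^t & \text{otherwise, if } n'\ne n.
\end{cases} \tag{2}
$$

The horizon $T$ is a multiple of the cloud period $T_c$. Throughout, $\alpha\in(0,1)$, $P\in(0,1]$, and

$$
\rho=\alpha(1-\alpha)P,\qquad \gamma=\max\{8\beta/\mu,\ I\},\qquad \eta_t=\frac{2}{\mu(\gamma+t)} .
$$

## 4 DESIGN OF THE PROOF

For families $u=(u_m)$ and $u'=(u'_m)$ of random vectors, define

$$
\langle u,u'\rangle_h=\mathbb E\sum_m h_m\langle u_m,u'_m\rangle,\qquad \|u\|_h^2=\langle u,u\rangle_h .
$$

A single vector is identified with the family that equals it on every device. The potential is $\|u-w^*\|_h^2$, where $u$ is the current family of local models.

Heterogeneity enters only through the gradients $b_m=\nabla F_m(w^*)$. Since $\sum_m h_mb_m=0$,

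$$
\langle b,\,u-w^*\rangle_h=\langle b,\,u-y\rangle_h \tag{3}
$$

for every square-integrable random vector $y$ common to all devices. The cancellation is pointwise, so $y$ may depend on the future. We take it to be the average at the *end* of the time step. The resulting cost involves exactly the spread that the next aggregation reduces.

## 5 THEORETICAL ANALYSIS

The first four assumptions are those of [1].

**Assumption 1.** Every $F_m$ is $\beta$-smooth.

**Assumption 2.** Every $F_m$ is $\mu$-strongly convex.

**Assumption 3.** The stochastic gradients of device $m$ have variance at most $\sigma_m^2$.

**Assumption 4.** At every update of every time step $t\ge1$, each device's stochastic gradient has expected squared norm at most $G^2$.

Assumption 3 serves only to define $B_1$ and $B_2$. Assumption 4 concerns the iterates, since a strongly convex function cannot have globally bounded gradients. The next assumption is our addition, except for part (a).

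**Assumption 5.** Given the past, a device at edge $n$ goes next to edge $n'$ with probability $Q_{nn'}$. The stochastic matrix $Q$ is indexed by the occupied edges, may depend on the past, and satisfies:

- **(a)** $Q_{nn}=1-P$;
- **(b)** $\sum_nH_nQ_{nn'}=H_{n'}$;
- **(c)** $Q_{nn'}\ge PH_{n'}/2$ for $n'\ne n$.

Devices need not move independently. For example, the assumption holds if the edges stay equally loaded and each device moves with probability $P$ to a uniformly distributed other edge. It does not cover independent uniform moves with fluctuating loads.

Parts (b) and (c) make two steps of the sketch in [1] precise. Under (a), between cloud aggregations, the conditional mean of $\sum_m h_m\hat w^t_m$ is

$$
\bar w^t+\alpha\sum_{n'}\big((HQ)_{n'}-H_{n'}\big)w^t_{(n')}.
$$

Thus (b) is exactly the unbiasedness of the starting points that the sketch invokes. Part (c) lets $\alpha$ and $P$ alone control the divergence, as the sketch asserts they do.

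**Lemma 1.** *Under Assumption 5, for $t\ge2$ and any common vector $y$ determined before the moves of step $t$,*

$$
\|\hat w^t-y\|_h^2\le\|w^t-y\|_h^2-\rho\,\|w^t-\bar w^t\|_h^2 . \tag{4}
$$

**Proof.** Condition on the past. Draw a device $m$ with law $h$, and let $n,n'$ be its old and new edges. Put

$$
X=w_m^t-y,\qquad Y=w_{(n)}^t-y,\qquad Y'=w_{(n')}^t-y,\qquad Z=\hat w_m^t-y .
$$

We must show $\mathbb E\|Z\|^2\le\mathbb E\|X\|^2-\rho\operatorname{Var}X$, where $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. After a cloud aggregation $Z=\mathbb EX$, and this is immediate.

Otherwise, note that $\mathbb E[X\mid n,n']=Y$, so $\mathbb E\|Y\|^2\le\mathbb E\|X\|^2$. By (a) and (b), whether we condition on staying or on moving, $m$ has law $h$ and $n'$ has law $H$.

Given that the device stays, $Z=Y$ has second moment at most $\mathbb E\|X\|^2$. Write $\mathbb E'$ for expectation given that it moves. Then

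$$
\begin{aligned}
\mathbb E'\|Z\|^2&=(1-\alpha)\mathbb E\|X\|^2+\alpha\mathbb E\|Y\|^2-\alpha(1-\alpha)\mathbb E'\|X-Y'\|^2\\
&\le\mathbb E\|X\|^2-\alpha(1-\alpha)\mathbb E'\|X-Y'\|^2 .
\end{aligned}
$$

By orthogonality and (c),

$$
\begin{aligned}
\mathbb E'\|X-Y'\|^2&=\mathbb E\|X-Y\|^2+\sum_{n\ne n'}\frac{H_nQ_{nn'}}{P}\|w^t_{(n)}-w^t_{(n')}\|^2\\
&\ge\mathbb E\|X-Y\|^2+\operatorname{Var}Y=\operatorname{Var}X .
\end{aligned}
$$

Averaging the two cases with weights $1-P$ and $P$ proves the claim. ∎

**Theorem 1.** *Under Assumptions 1, 2, 4 and 5, for every cloud period $T_c$ and every horizon $T$,*

$$
\mathbb E F(w_c^{T+1})-F^*\le\frac{\beta}{\gamma+T+1}\left(\frac{2B_0}{\mu^2}+\frac{\gamma+1}{2}\Delta\right),\qquad B_0=\frac{4IG^2}{3\alpha(1-\alpha)P}. \tag{5}
$$

**Proof.** Let $K=\max\{G,\|b\|_h\}$ and $v=(\gamma+1)\Delta+16IK^2/(3\mu^2\rho)$. We show by induction that

$$
\|\hat w^t-w^*\|_h^2\le \frac{v}{\gamma+t}. \tag{6}
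$$

This holds for $t=1$. Assume it for $t$, and write $s=\gamma+t$, $\eta=\eta_t$ and $D=\|w^{t+1}-\bar w^{t+1}\|_h$. Let $u_0=\hat w^t,u_1,\dots,u_I=w^{t+1}$ be the successive families of local models. Each update has $\|\cdot\|_h$-length at most $\eta K$, so

$$
\|u_i-\bar w^{t+1}\|_h\le D+I\eta K .
$$

Strong convexity gives $\langle\nabla F_m(x)-b_m,\,x-w^*\rangle\ge\mu\|x-w^*\|^2$. Expand one update, apply (3) with $y=\bar w^{t+1}$ and Cauchy–Schwarz, and complete the square:

$$
\begin{aligned}
\|u_{i+1}-w^*\|_h^2-(1-2\mu\eta)\|u_i-w^*\|_h^2
&\le-2\eta\langle b,\,u_i-w^*\rangle_h+\eta^2K^2\\
&\le2\eta KD+(2I+1)\eta^2K^2\\
&\le\frac{\rho D^2}{I}+\frac{4I\eta^2K^2}{\rho}.
\end{aligned} \tag{7}
$$

The last line uses $2\eta KD\le\rho D^2/I+I\eta^2K^2/\rho$ and $2I+1\le3I/\rho$.

Now $2\mu\eta=4/s\le1$ and $4I\eta^2K^2/\rho\le3v/s^2$. Hence $\Psi_i=\|u_i-w^*\|_h^2-i\rho D^2/I$ satisfies $\Psi_{i+1}\le(1-4/s)\Psi_i+3v/s^2$, and therefore

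$$
\Psi_i\le\frac vs\quad\Longrightarrow\quad\Psi_{i+1}\le\frac{(s-1)v}{s^2}\le\frac v{s+1}. \tag{8}
$$

Starting from $\Psi_0\le v/s$, repeated use of (8) gives $\Psi_I\le v/(s+1)$. Lemma 1 says that $\|\hat w^{t+1}-w^*\|_h^2\le\Psi_I$. This proves (6).

Smoothness and Assumption 4 give $\|b\|_h\le G+\beta\|\hat w^t-w^*\|_h$ for every $t$. Letting $t\to\infty$ in (6) shows that $K=G$. Finally, $\hat w^{T+1}=w_c^{T+1}$ and $F(x)-F^*\le\frac\beta2\|x-w^*\|^2$, so (6) gives (5). ∎

**Corollary 1.** *Under the same assumptions, (1) holds for every $B\ge0$ whenever $3I(\gamma+T+1)\ge\gamma^2$. It holds at every horizon if $\gamma\le3I$ or $B\ge B_0$.*

**Proof.** The term of (5) containing $B_0$ equals the last term of (1) times $\gamma^2/\big(3I(\gamma+T+1)\big)$. This gives the first claim and the case $\gamma\le3I$. The case $B\ge B_0$ is immediate. ∎

**Remark 1.** The bound (5) decreases strictly in $P$, which is the qualitative conclusion of [1]. Unlike (1), it also tends to zero as $T\to\infty$.

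**Remark 2.** Suppose each device makes at most $\tau\le\gamma$ updates between cloud aggregations. Then (5) holds with $B_0=4\tau G^2/3$, even without Assumption 5(c).

Indeed, without (c), Lemma 1 still holds with $0$ in place of $\rho$. Let $y$ be the latest cloud model, or $w^1$ in the first round. Rates within a cloud round differ by a factor of at most 2, so the lemma and the triangle inequality give $\|u_i-y\|_h\le2(\tau-1)\eta K$. With this $y$ in (3), the left side of (7) is at most $4\tau\eta^2K^2$. The induction then applies to $\Psi_i=\|u_i-w^*\|_h^2$, with $\tau$ in place of $I/\rho$.

For $\tau\le I$ and $I\ge2$ we have $4\tau G^2/3\le B_2$. In that case (1) holds with $B_2$ for all $T$, $\alpha$ and $P$.

**Remark 3.** The proof also applies if $t$ counts single updates and the rate decreases after each one, as in [2]. The remaining updates of a block have rate at most the current $\eta$, so (7) holds, and each use of (8) advances $s$ by one. If Assumption 4 is imposed only up to time $T$, then (5) holds with $G^2$ replaced by $K^2\le\max\{G^2,2\beta\Gamma\}$.

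## 6 EVALUATION OF THE HYPOTHESES

This section justifies the two corrections. It is not used in the proof of Theorem 1. In all examples $\gamma=8\beta/\mu$, so the last term of (1) equals $I^2G^2/(8\beta\rho)$.

### 6.1 The Horizon

**Proposition 1.** *For every $\alpha$ and $P$, there is an instance satisfying Assumptions 1 to 5 for which (1) with $B=B_1$ fails at some horizon.*

**Proof.** Take $I=2$, $T_c=1$, $w^1=0$, and an even number $M$ of devices with equal shares and identical losses. Since $T_c=1$, mobility does not affect the models. To satisfy Assumption 5, let two equally loaded edges exchange all their devices with probability $P$.

*The loss.* Fix an integer $J>33800/\rho$. In coordinates $(x_j,z_j)_{j\le J}$, put $a_j=2^{-j}x_j$ and

$$
f_0=\sum_{j=1}^J\psi(a_j,z_j),\qquad \psi(a,z)=\tfrac12\left[a^2+(z-a)_+^2+(-z-a)_+^2\right].
$$

The Hessian of each piece of $\psi$ is at most $\operatorname{diag}(3,2)$, so the convex function $f_0$ is 2-smooth. For $0\le a\le1$,

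$$
\nabla\psi(a,0)=(a,0),\qquad\nabla\psi(a,\pm1)=\big(2a-1,\ \pm(1-a)\big). \tag{9}
$$

Let $f(w)=\inf_y\{f_0(y)+2\|w-y\|\}$. This function is convex, nonnegative and 2-Lipschitz. It is 2-smooth because its conjugate is the $\frac12$-strongly convex conjugate of $f_0$ restricted to a ball. It agrees with $f_0$, in value and gradient, wherever $\|\nabla f_0\|\le2$.

*An ideal trajectory.* Put $\theta_j=4^{-j}/8$. Run phases $j=J,J-1,\dots,1$, where phase $j$ lasts $1/\theta_j$ time steps, and let $T$ be their total length. A time step of phase $j$ consists of four operations:

1. Take a gradient step on $f_0$ with rate $1/8$.
2. Make two copies, with $z_j$ shifted by $+1$ and $-1$.
3. Take another gradient step in each copy.
4. Average the copies.

By (9), all $z$-coordinates return to zero, and

$$
a_j\mapsto(1-2\theta_j)(1-\theta_j)a_j+\theta_j,\qquad a_i\mapsto(1-\theta_i)^2a_i\quad(i\ne j).
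$$

During phase $j$, the coordinate $a_j$ increases from $0$ towards $1/(3-2\theta_j)\le1/2$, and reaches at least $(1-e^{-3})/3>0.3$. The later phases last fewer than $1/(3\theta_j)$ steps in total. By Bernoulli's inequality, they leave at least a third of this value.

Let $p_1=0,p_2,\dots,p_{T+1}$ be the trajectory. By (9), $\|\nabla f_0\|^2\le4/3$ at these points and at the shifted copies, so $f$ may replace $f_0$ throughout. All final $a_j$ are at least $0.1$, and hence

$$
f(p_{T+1})\ge J/200 . \tag{10}
$$

The points $p_t$ are distinct, because $(a_1,\dots,a_J)$ increases strictly in lexicographic order.

*Realizing the shifts by sampling.* Let $d_t$ be the unit vector of the $z$-coordinate shifted at step $t$. Choose $r>0$ so that the balls of radius $r$ around the $p_t$ are disjoint, and put

$$
\chi(w)=8\sum_{t\le T}\langle d_t,w-p_t\rangle\left(1-\|w-p_t\|^2/r^2\right)_+^2 .
$$

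Then $\chi$ is $C^1$ and $\nabla\chi(p_t)=8d_t$. Also $\|\nabla\chi\|\le8\max_{0\le q\le1}(1-q)(1+3q)<11$.

Set $\mu=M^{-1/2}$, $\beta=2+\mu$ and $F_m=f+\frac\mu2\|\cdot\|^2$. Give each device the two sample losses $F_m\pm\chi$, drawn uniformly and independently. Updates and averaging preserve the ball $\|w\|\le13/\mu$. Thus Assumptions 1 to 4 hold with $\sigma_m=11$ and $G=26$. Moreover $w^*=0$ and $F^*=\Gamma=\Delta=0$.

*The limit.* Let $M\to\infty$ with $J$ and $T$ fixed. Then $\mu\to0$ and $\eta_t\to1/8$. The final cloud model is a continuous function of $\mu\ge0$ and of the frequencies of the four sign pairs in each time step. These frequencies tend to $1/4$ in probability, so $w_c^{T+1}\to p_{T+1}$ in probability.

Since $F\ge f\ge0$, (10) shows that the left side of (1) has lower limit at least $J/200>169/\rho$. The right side is at most

$$
\frac{B_1}{4\mu}+\frac{4\cdot26^2}{8\beta\rho}\le\frac{121}{4\sqrt M}+\frac{169}{\rho}.
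$$

Hence (1) fails for large $M$. ∎

Since $J$ is arbitrary, no larger absolute constant in the last term repairs (1). The example has an enormous condition number and makes no claim about typical training.

### 6.2 The Mobility Pattern

**Proposition 2.** *If either (b) or (c) is removed from Assumption 5, then (1) can fail at arbitrarily large horizons, for any $B$ independent of $T$ and $T_c$.*

**Proof.** Work on the real line with exact gradients and one device per edge. Take $I=\mu=w^1=1$, $\alpha=P=1/2$ and $\beta=4096$. (An idle second coordinate of curvature $\beta$ would make this smoothness constant tight.) In both examples all models stay in $[0,1]$. The right side of (1) tends to $G^2/4096$ as $T\to\infty$.

*Without (b).* Two devices have shares $3/4$ and $1/4$ and losses $w^2/2$ and $(w-1)^2/2$. Thus $w^*=1/4$ and $G=1$. They swap edges with probability $1/2$, and $T_c=2$.

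Consider a cloud round with rates $\eta\ge\eta'$. By (2), it changes $e=\mathbb Ew_c-1/4$ to

$$
e'=(1-\eta')\big[(1-\eta)e+\eta/8\big].
$$

Initially $e=3/4$. If $e\ge1/32$, then $e'\ge(1-\eta)(1+3\eta)/32\ge1/32$. Hence $\mathbb EF(w_c)-F^*\ge e^2/2\ge1/2048$ at every horizon, which contradicts (1) for large $T$.

*Without (c).* Four devices have equal shares. Two have loss $w^2/2$ and two have loss $(w-1)^2$, so $w^*=2/3$ and $G=2$. Each pair with the same loss swaps edges with probability $1/2$, and $T_c=T$.

As $T\to\infty$, the models of the two pairs tend to $0$ and $1$, so $w_c^{T+1}\to1/2$. The error tends to $1/48$, which exceeds $4/4096$. ∎

## 7 RELATED WORK

Stich [3] analyzed local SGD through a virtual average, using a one-step inequality, a variance bound, a drift bound and a summation lemma. Li et al. [2] adapted this plan to non-IID data, and Zhang et al. [1] built on their version. The learning rate and the induction hypothesis $v/(\gamma+t)$ used here come from [2].

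Koloskova et al. [4] treated local updates with random symmetric mixing, without bounded gradients. Lemma 1 is the counterpart of their expected consensus rate assumption, proved here for a rule that need not preserve the average in each realization. Their bounds, like those of [3], give a linear speedup in the number of devices, which (5) does not. Larsson and Michelusi [5] simplified the analysis of decentralized gradient descent in another way. They prove contraction to a fixed point and then separately bound its distance from the optimum.

Summing squared distances over agents is classical in distributed optimization, as is retaining the negative term produced by averaging. We recall these ideas from the line of work of Nedić, Ozdaglar and Parrilo [6] and Srivastava and Nedić [7], and do not claim them. What we add is the gain $\alpha(1-\alpha)P$ for MIDDLE and its use in (7) to pay for a whole block of local updates.

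Proposition 1 combines two known mechanisms. Woodworth et al. [8] used a squared hinge to turn unbiased noise into a bias of local SGD. Harvey et al. [9] showed that errors from many time scales can accumulate in the last iterate of nonsmooth SGD.

## 8 CONCLUSION

The convergence of MIDDLE follows from one potential, because on-device aggregation removes enough variance to pay for heterogeneous local updates. Under Assumption 5, this gives an $O(1/T)$ bound with the original dependence on $\alpha(1-\alpha)P$. It implies (1) for every $B\ge0$ once $3I(\gamma+T+1)\ge\gamma^2$. The unrestricted statement is false. We have not determined whether (1) holds with the larger constant $B_2$ when the horizon is short, mobility is weak and the cloud period is long.
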